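# On the Depth and Relabeling Cost of Weakly Individualized Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Relabeling nodes can let a shallow message passing graph neural network (GNN) do the work of a deep one. We study how many nodes must be relabeled for this purpose. Consider graphs on at most $n$ nodes in which color refinement eventually gives every node its own color, and require that $k$ iterations do so after the relabeling. Let $\delta=\log(n/k)/\log n$, where $1\le k\le cn$ for an absolute constant $c>0$. We prove that the worst-case number of relabeled nodes lies between $\Omega(\delta n)$ and $O(\delta\log(2/\delta)\,n)$. It is $\Theta(\delta n)$ when label classes have at most $S$ nodes, for any fixed $S\ge4$. In particular, $o(n)$ relabeled nodes suffice in the worst case if and only if $k\ge n^{1-o(1)}$. The lower bound holds on unlabeled graphs of bounded degree, against schemes with arbitrary labels and unlimited computation. The upper bound is attained by a polynomial-time equivariant scheme that does not increase the VC dimension on these graphs.

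## 1 Introduction

A message passing GNN with $k$ layers distinguishes at most what $k$ iterations of the Weisfeiler–Leman (WL) algorithm distinguish [17, 23]. Its expressivity can therefore fail in two ways: WL may never separate the objects of interest, or it may need more iterations than the network has layers.

Pellizzoni, Schulz, Chen and Borgwardt [20] showed that node individualization addresses the second problem as well as the first. They call a graph *$k$-weakly individualized* if $k$ iterations give all nodes distinct colors, and prove that $k+1$ layers are universal on such graphs. Their covering-number analysis favors schemes that alter the input little. This leads them to the weak Tinhofer scheme, which is designed to achieve $k$-weak individualization while relabeling few nodes.

We ask how few relabeled nodes any scheme can guarantee. To isolate the cost of reducing depth, we consider *WL-discrete* graphs, in which WL eventually separates all nodes unaided. On these graphs the cost is zero at depth $n$. Simple examples suggest that it decays quickly with $k$: it is $O(n/k)$ on forests and $O(n/\sqrt k)$ on planar graphs. We show that in the worst case it remains linear at depth $n^{0.99}$.

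With $\delta=\log(n/k)/\log n$, our contributions are the following.

- For $1\le k\le cn$, we construct unlabeled WL-discrete graphs of bounded degree on which relabeling $c\delta n$ nodes, in any way, leaves $\Omega(n)$ nodes without a unique color after $k$ iterations (Theorem 1).
- For $1\le k\le n/2$, we prove a depth-reduction theorem for color refinement on arbitrary graphs, including dense ones. After relabeling $O(\delta\log(2/\delta)\,n)$ nodes, $k$ iterations separate all pairs that WL would ever separate in the original graph (Theorem 2).
- We deduce the worst-case trade-off on WL-discrete graphs, for $k\le cn$, up to a factor $O(\log(2/\delta))=O(\log\log n)$. The bounds match up to a constant for label classes of size at most a fixed $S\ge 4$ (Corollary 1). The upper bound costs nothing in VC dimension (Corollary 2).

### 1.1 Related work

**Node individualizations** Abboud et al. [1] prove universality for random node features and also experiment with randomizing only some nodes. Nerem et al. [18] trade the number of random colors against the number of trials. Arvind et al. [4] study the complexity of choosing few nodes whose individualization makes a graph discrete. Neuen and Schweitzer [19] construct rigid graphs that need linearly many individualizations at any depth. Those graphs are not WL-discrete, whereas ours need none at full depth.

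**Iteration number** Color refinement can take $n-O(\sqrt n)$ iterations [15], and even $n-1$ [14]. These results do not allow the labels to be changed. We are not aware of earlier bounds showing that slow convergence survives the relabeling of a constant fraction of the nodes, or of a general upper bound such as Theorem 2.

**Depth reduction** Valiant [22], following Erdős, Graham and Szemerédi [10], reduces the depth of a sparse directed acyclic graph (DAG) by deleting few edges. We combine his argument with Hopcroft's smaller-half accounting [13] and a degree reduction in the spirit of Zemlyachenko (see [6]). Our lower bound simulates a depth-robust DAG by color refinement. Simulating circuits in this way goes back to Grohe [11], and our gadgets are variants of those in [5, 8].

## 2 Preliminaries

A graph $G=(V,E,L)$ is finite, simple and undirected, with node labels $L$. It is *unlabeled* if $L$ is constant. A *label class* is the set of nodes with a given label, and $\mathcal N(v)$ is the neighborhood of $v$. We write $[N]=\{1,\dots,N\}$ and $\log=\log_2$.

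### 2.1 The Weisfeiler–Leman algorithm

Color refinement sets $C_0=L$ and
$$C_{t+1}(v)=\big(C_t(v),\{\!\{C_t(w):w\in\mathcal N(v)\}\!\}\big).$$
Let $\mathcal P_t(G)$ be the partition induced by $C_t$. Within $|V|$ iterations it reaches the stable partition $\mathcal P_\infty(G)$. This is the coarsest refinement of the label partition that is *equitable*, meaning that nodes of the same class have equally many neighbors in each class.

The graph is *WL-discrete* if $\mathcal P_\infty(G)$ consists of singletons, and *$k$-weakly individualized* if $\mathcal P_k(G)$ does. WL distinguishes a WL-discrete graph from every non-isomorphic graph [5]. Two graphs are *$k$-hop WL-isomorphic* if their multisets of colors $C_k$ agree.

### 2.2 Graph neural networks

A $k$-layer message passing GNN gives equal embeddings to nodes with equal colors $C_k$, and equal outputs to $k$-hop WL-isomorphic graphs [17, 23]. Conversely, fix a bound on the graph size and a finite label set. Sufficiently wide GNNs with $k+1$ layers then realize every invariant binary function on $k$-weakly individualized graphs [20, Proposition 1].

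## 3 The cost of a relabeling

**Definition 1.** A *relabeling* of $G$ is a map $\kappa:V\to\{0,1,2,\dots\}$. It produces the graph $G^\kappa$ with labels $(L(v),\kappa(v))$. Its *cost* is the number of nodes with $\kappa(v)\ne0$. Let $\mu_k(G)$ be the least cost of a relabeling that makes $G$ $k$-weakly individualized. Let $\mu(n,k)$ be the maximum of $\mu_k(G)$ over WL-discrete graphs with at most $n$ nodes.

To *mark* a set $Z$ is to give its nodes distinct nonzero values and all other nodes the value zero. We denote the resulting graph by $G^Z$. Marking is cheap on graphs with small separators.

**Proposition 1.** *Let $G$ be WL-discrete and $s\ge1$. If all components of $G-Z$ have at most $s$ nodes, then $G^Z$ is $(2s+1)$-weakly individualized.*

One can take $|Z|=O(n/s)$ in forests and $|Z|=O(n/\sqrt s)$ in planar graphs [16]. This gives the two bounds quoted in the introduction.

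## 4 Relabeling cost bounds

Throughout, $n$ and $k$ are integers and $\delta=\log(n/k)/\log n$, so that $k=n^{1-\delta}$. Proofs are in Sections B and C.

### 4.1 Lower bound

**Theorem 1.** *There is an absolute constant $0<c\le1/2$ with the following property. For $1\le k\le cn$ there is an unlabeled WL-discrete graph $G$, with at most $n$ nodes and maximum degree at most $11$, such that for every relabeling $\kappa$ of cost at most $c\delta n$:*

1. *At least $cn$ nodes lie in non-singleton classes of $\mathcal P_k(G^\kappa)$.*
2. *There is a WL-discrete graph $G'\not\simeq G$ on the same node set such that $G^\kappa$ and $G'^\kappa$ are $k$-hop WL-isomorphic.*

*The same holds with labeled graphs whose label classes have at most four nodes in place of unlabeled graphs.*

We represent each vertex of a DAG by a pair of nodes. Refinement separates a pair only after separating the pairs of all its predecessors. One-way gadgets keep a relabeled node from helping upstream. Consequently, every directed path that avoids the relabeled gadgets must still be traversed step by step. We choose a DAG in which many long paths survive any small deletion.

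**Discussion** By part 1, no $k$-layer GNN can realize all node-level targets on $G^\kappa$. Relabeling an $\varepsilon$ fraction of the nodes, for small fixed $\varepsilon$, can therefore leave a required depth of $n^{1-O(\varepsilon)}$. This limits the weak Tinhofer scheme and every possible replacement for it.

Part 2 gives a graph-level obstruction for schemes that do not read the edges, such as random features on a small set of nodes. For every seed that respects the budget, two non-isomorphic WL-discrete graphs receive the same output from every $k$-layer GNN.

### 4.2 Upper bound

**Theorem 2.** *Let $G$ be any graph with at most $n$ nodes, and let $1\le k\le n/2$. In time polynomial in $n$ one can find a set $Z$ with*
$$|Z|=O\big(\delta\log(2/\delta)\,n\big)$$
*such that $\mathcal P_k(G^Z)$ refines $\mathcal P_\infty(G)$. If all label classes have at most $S\ge2$ nodes, one can also achieve $|Z|=O(\delta n\log S)$. The implied constants are absolute.*

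Valiant's lemma does not apply directly, because a refinement step can depend on many earlier steps and can split off a large set that is expensive to mark. We first use $O(\delta n)$ marks to reduce to a graph of degree $\mathrm{poly}(1/\delta)$. Another $O(\delta n)$ marks divide its large components into recognizable cells of size $\mathrm{poly}(1/\delta)$. We then apply a weighted depth reduction to the remaining splits.

### 4.3 The trade-off

**Corollary 1.** *For $1\le k\le cn$,*
$$c\,\delta n\ \le\ \mu(n,k)\ \le\ O\big(\delta\log(2/\delta)\,n\big).$$
*Restricted to graphs whose label classes have at most $S$ nodes, for fixed $S\ge4$, the worst-case cost in this range is $\Theta(\delta n)$. For any sequence $k=k(n)\ge1$, we have $\mu(n,k)=o(n)$ if and only if $k\ge n^{1-o(1)}$.*

**Corollary 2.** *Let $\mathcal G$ be a set of WL-discrete graphs with at most $n$ nodes and a finite label set, and let $1\le k\le n/2$. There is a deterministic, equivariant, polynomial-time $k$-weak individualization scheme on $\mathcal G$ that meets the bounds of Theorem 2. Sufficiently wide $(k+1)$-layer GNNs composed with it realize all invariant binary functions on $\mathcal G$ and have VC dimension $|\mathcal G/\!\simeq|$.*

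## 5 Conclusion

We determined, up to a factor $O(\log\log n)$, how many nodes must be relabeled in the worst case to individualize a WL-discrete graph in $k\le cn$ iterations. Relabeling a vanishing fraction of the nodes can save any subpolynomial factor over depth $n$, but in general no polynomial factor. Stronger guarantees for sparse schemes must use additional structure in the data, such as small separators. We leave open whether the factor $\log(2/\delta)$ can be removed.

## References

[1] R. Abboud, İ. İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. *IJCAI*, 2021.

[2] J. Alwen, J. Blocki, B. Harsha. Practical graphs for optimal side-channel resistant memory-hard functions. *CCS*, 2017.

[3] J. Alwen, J. Blocki, K. Pietrzak. Depth-robust graphs and their cumulative memory complexity. *EUROCRYPT*, 2017.

[4] V. Arvind, F. Fuhlbrück, J. Köbler, S. Kuhnert, G. Rattan. The parameterized complexity of fixing number and vertex individualization in graphs. *MFCS*, 2016.

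[5] V. Arvind, J. Köbler, G. Rattan, O. Verbitsky. Graph isomorphism, color refinement, and compactness. *Computational Complexity*, 26, 2017.

[6] L. Babai. Moderately exponential bound for graph isomorphism. *FCT*, 1981.

[7] J. Blocki, M. Cinkoske. A new connection between node and edge depth robust graphs. *ITCS*, 2021.

[8] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12, 1992.

[9] L. Colzani, E. Laeng, L. Monzón. Variations on a theme of Boole and Stein–Weiss. *J. Math. Anal. Appl.*, 363, 2010.

[10] P. Erdős, R. L. Graham, E. Szemerédi. On sparse graphs with dense long paths. *Comput. Math. Appl.*, 1, 1975.

[11] M. Grohe. Equivalence in finite-variable logics is complete for polynomial time. *Combinatorica*, 19, 1999.

[12] D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 2, 1987.

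[13] J. Hopcroft. An $n\log n$ algorithm for minimizing states in a finite automaton. In *Theory of Machines and Computations*, 1971.

[14] S. Kiefer, B. D. McKay. The iteration number of colour refinement. *ICALP*, 2020.

[15] A. Krebs, O. Verbitsky. Universal covers, color refinement, and two-variable counting logic: Lower bounds for the depth. *LICS*, 2015.

[16] R. J. Lipton, R. E. Tarjan. Applications of a planar separator theorem. *SIAM J. Comput.*, 9, 1980.

[17] C. Morris, M. Ritzert, M. Fey, W. L. Hamilton, J. E. Lenssen, G. Rattan, M. Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*, 2019.

[18] R. R. Nerem, M. Black, A. Vasileiou, C. Morris, Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.

[19] D. Neuen, P. Schweitzer. An exponential lower bound for individualization-refinement algorithms for graph isomorphism. *STOC*, 2018.

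[20] P. Pellizzoni, T. H. Schulz, D. Chen, K. Borgwardt. On the expressivity and sample complexity of node-individualized graph neural networks. *NeurIPS*, 2024.

[21] G. Schnitger. On depth-reduction and grates. *FOCS*, 1983.

[22] L. G. Valiant. Graph-theoretic arguments in low-level complexity. *MFCS*, 1977.

[23] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

## A Limitations

Our results are worst-case statements, and the hard graphs come from a probabilistic construction. The cost counts relabeled nodes rather than label bits. In part 2 of Theorem 1, the graph $G'$ depends on $\kappa$. A scheme that reads the edges may label $G$ and $G'$ differently, or write a graph-level target into a single label. For such schemes our lower bound concerns weak individualization and node-level universality, not graph classification.

## B Definitions and Lemmas

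### B.1 Definitions

A set of nodes is *$t$-visible* in $G$ if it is a union of classes of $\mathcal P_t(G)$. A partition is $t$-visible if all its classes are. For a partition $Q$, let $(G,Q)$ be $G$ with label classes $Q$. A *$Q$-flip* of $G$ complements the adjacency between some pairs of classes of $Q$ and inside some classes. We use four standard facts.

**(F1)** The $t$-visible sets are closed under Boolean operations. They remain visible if $t$ grows or the labels are refined. If $X$ is $t$-visible, then $\{v:|\mathcal N(v)\cap X|\in A\}$ is $(t+1)$-visible for every set $A$.

**(F2)** If $Q$ is $t$-visible in $G^Z$, then $\mathcal P_{t+j}(G^{Z\cup Z'})$ refines $\mathcal P_j((G,Q)^{Z'})$. This follows from (F1) by induction on $j$.

**(F3)** Starting from labels that refine $Q$, refinement produces the same partitions on $G$ and on any $Q$-flip of $G$. Indeed, for current classes $X,Y$ and $v\in X$, complementing replaces the number $a$ of neighbors of $v$ in $Y$ by $|Y|-\mathbb 1[X=Y]-a$.

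**(F4)** The colors of a node depend only on its component. Thus, if two nodes lie in components of at most $s$ nodes each and have equal colors after $2s$ iterations, they have equal colors forever.

### B.2 Lemmas from Section 4.1

We need bounded-degree DAGs that retain paths of length $n^{1-\delta}$ after $\Omega(\delta n)$ deletions. Such DAGs are given in [21] for constant $\delta$ and in [3] for $\delta=\Theta(1/\log n)$. In between, the construction of [7] loses a logarithmic factor in the exponent, so we prove the version we need.

Logarithmically distributed edge lengths were used in [2]. The level-set identity (1) belongs to the circle of results of Boole and Stein–Weiss (see [9]). The double sampling argument follows [12], and the degree reduction follows [3].

**Lemma 1.** *Cut $[0,M]$ into consecutive intervals $I_1,\dots,I_m$ of positive length at most one. For $u<v$ let $w(u,v)=\int_{I_u}\int_{I_v}\frac{dy\,dx}{y-x}$. Then every $f:[m]\to[d]$ satisfies*
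$$\sum_{u<v,\ f(u)\ge f(v)}w(u,v)\ \ge\ \frac M2\ln\frac Md .$$

*Proof.* Let $\psi(x)=x\ln x$, with $\psi(0)=0$. For adjacent intervals of lengths $a$ and $b$, the double integral equals
$$\int_0^b\ln(1+a/x)\,dx=\psi(a+b)-\psi(a)-\psi(b).$$
By telescoping, the total weight is $W=\psi(M)-\sum_u\psi(|I_u|)\ge M\ln M$.

Let $A$ be a union of disjoint intervals $[a_i,b_i]$, $1\le i\le q$, listed from left to right. For $y\notin A$ put
$$h_A(y)=\int_A\frac{dx}{y-x}=\ln\prod_i\frac{y-a_i}{y-b_i}.$$
This function is negative to the left of $A$. It decreases from $+\infty$ to $-\infty$ on each bounded gap, and from $+\infty$ to $0$ to the right of $A$. For $t>0$, the set $\{h_A>t\}$ is therefore $\bigcup_i(b_i,\xi_i)$, where the $\xi_i$ are the $q$ roots of $e^t\prod_i(y-b_i)-\prod_i(y-a_i)$. The formula for the sum of the roots gives
$$|\{y\notin A:h_A(y)>t\}|=\frac{|A|}{e^t-1}.\tag{1}$$
Hence, if $B$ is a finite union of intervals that meets $A$ only in endpoints, and $a=|A|$, $b=|B|$, then
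$$\int_Bh_A\le\int_0^\infty\min\Big(b,\frac a{e^t-1}\Big)dt=\int_0^b\ln(1+a/x)\,dx .$$

Let $B_j$ be the union of the intervals with $f=j$, and let $A_j=\bigcup_{i<j}B_i$. Write $W=W_<+W_=+W_>$ according to how $f(u)$ compares with $f(v)$ for $u<v$. Then
$$W_<-W_>=\sum_j\int_{B_j}h_{A_j}\le\psi(M)-\sum_j\psi(|B_j|)\le M\ln d .$$
Subtracting from $W\ge M\ln M$ gives $2W_>+W_=\ge M\ln(M/d)$, which implies the claim. ∎

**Lemma 2.** *There are constants $K_1\ge2$ and $c_1>0$ such that, if $N/d\ge K_1$, $T\subseteq[N]$, $|T|\ge N/2$ and $f:T\to[d]$, then*
$$\sum_{u<v\text{ in }T,\ f(u)\ge f(v)}\frac1{v-u}\ \ge\ c_1N\ln\frac Nd .$$

*Proof.* For $u\in T$, let $\nu(u)\in(0,1]$ be the least density $|I\cap T|/|I|$ of an integer interval $I\subseteq[N]$ containing $u$. We claim that for $u<v$ in $T$ and $I=\{u,\dots,v\}$,
$$\sum_{z\in I\cap T}\nu(z)\ge\nu(u)\nu(v)|I|/8.\tag{2}$$
Let $\alpha\ge\beta$ be the two numbers $\nu(u),\nu(v)$. Each $z\in I\cap T$ with $\nu(z)<\beta/4$ lies in an interval of density below $\beta/4$. That interval contains neither $u$ nor $v$, so it lies inside $I$. A minimal subfamily of these intervals with the same union covers each point at most twice. There are thus at most $\beta|I|/2$ such points $z$. Since $|I\cap T|\ge\alpha|I|$, at least $\alpha|I|/2$ points have $\nu\ge\beta/4$, proving (2).

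The same covering argument on $[N]$ shows that at least $N/4$ points have $\nu\ge1/8$. Hence $M:=\sum_{u\in T}\nu(u)\ge N/32$.

Apply Lemma 1 to intervals of lengths $\nu(u)$, $u\in T$. Let $g$ be the distance between the intervals of $u$ and $v$. If $g\ge1$, then (2) gives
$$w(u,v)\le\frac{\nu(u)\nu(v)}g\le\frac{3\nu(u)\nu(v)}{g+\nu(u)+\nu(v)}\le\frac{24}{v-u}.$$
Pairs with $g<1$ involve only points at distance at most $3$, so their total weight is at most $N\int_0^1\ln(3/x)\,dx\le3N$. For $N\ge32d$, the sum in the statement is therefore at least
$$\frac1{24}\Big(\frac N{64}\ln\frac N{32d}-3N\Big).$$
Taking $K_1$ large proves the lemma. ∎

**Lemma 3.** *There is a constant $K_2\ge1$ such that, for $N/d\ge K_1$, some DAG on $[N]$ with at most $K_2N\ln N/\ln(N/d)$ edges has a directed path of $d$ edges inside every set of at least $N/2$ vertices.*

*Proof.* Draw edges $(u,v)$, $u<v$, independently with probability proportional to $1/(v-u)$. The normalizing sum is at most $N\ln N$. For $(T,f)$ as in Lemma 2, let $R(T,f)$ be the set of pairs $u<v$ in $T$ with $f(u)\ge f(v)$. Each such set has probability at least $p=c_1\ln(N/d)/\ln N$.

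It suffices to find a sample of $m=\lceil40N/p\rceil$ edges that meets every $R(T,f)$. Indeed, suppose that $T$ contains no path of $d$ edges. Let $f(v)$ be the number of vertices of a longest path in $T$ ending at $v$. Then $f:T\to[d]$, and the sample misses $R(T,f)$.

Draw a second sample of size $m$. If the first misses some $R(T,f)$, then by Chebyshev's inequality the second hits that set at least $20N$ times with probability at least $1/2$. Now fix all $2m$ draws, and independently for each $i$ swap the $i$th draws of the two samples with probability $1/2$. A given set of $j$ draws lands entirely in the second sample with probability at most $2^{-j}$.

We count the sets of $j$ draws that are cut out by some $R(T,f)$. Fix $T$ and consider the drawn multigraph on $T$. Reversing its edges in $R(T,f)$ gives an acyclic orientation, since every edge then increases $(f(u),-u)$ lexicographically. An acyclic orientation is determined by its indegrees, because two distinct orientations with equal indegrees differ on a directed cycle. The reversal changes the indegree vector by an integer vector of $\ell_1$-norm at most $2j$. The number of such vectors is at most
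$$2^{j/2}\Big(\sum_{x\in\mathbb Z}2^{-|x|/4}\Big)^N\le2^{j/2}\,12^N .$$
There are at most $2^N$ choices of $T$. The first sample therefore fails with probability at most $2\sum_{j\ge20N}24^N2^{-j/2}<1$. ∎

**Lemma 4.** *There is a constant $c_2>0$ such that for $1\le k\le c_2n$ there is a DAG with at most $n$ vertices, none isolated, and all indegrees and outdegrees at most two, with the following property. After any $c_2\delta n$ or fewer vertices are deleted, at least $n/24$ vertices are endpoints of directed paths of $k$ edges.*

*Proof.* Set $D=\lceil2K_2/\delta\rceil$, $N=\lfloor n/(3D)\rfloor$ and $d=\lceil k/D\rceil$. Then $2\le D=O(\log n)$. If $c_2$ is small enough, both $n$ and $n/k$ are large, so $N\ge n/(6D)$ and
$$\frac Nd\ge\frac n{12\max(k,D)}\ge\sqrt{n/k}\ge K_1 .$$
Lemma 3 thus gives a DAG with at most $2K_2N/\delta\le DN$ edges.

Replace each vertex $v$ by a directed path consisting of $\mathrm{indeg}(v)$ entry vertices, $D$ middle vertices and $\mathrm{outdeg}(v)$ exit vertices. Give each original edge its own exit and its own entry. The new DAG has at most $3DN\le n$ vertices and satisfies the degree conditions.

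Delete at most $N/4$ vertices. At least $3N/4$ original vertices keep their paths intact. By Lemma 3, fewer than $N/2$ of these fail to be the end of a $d$-edge path of intact vertices. For each of the others, every middle vertex ends a surviving path of at least $dD\ge k$ edges. This gives at least $ND/4\ge n/24$ endpoints. Finally, $N/4\ge n/(24D)\ge c_2\delta n$ for small $c_2$. ∎

### B.3 Lemmas from Section 4.2

All graphs in this subsection have at most $n$ nodes, and $n,s\ge2$ are integers. All constructions take polynomial time.

**Lemma 5.** *For every graph $G$ there are a set $Z$ with $|Z|\le4n/s$ and a partition $Q$ refining the labels such that $Q$ is $2$-visible in $G^Z$ and some $Q$-flip of $G$ has maximum degree at most $s^3$.*

*Proof.* Maintain a partition $\Pi$, initially the label partition. For a node $z$ and a class $X$, the *minority part* is the smaller of $X\cap\mathcal N(z)$ and $X\setminus\mathcal N(z)$, with ties resolved in favor of the first. Let $F(z)$ be the union of the minority parts over all classes. While some $z$ has $|F(z)|>s^2$, mark it and refine $\Pi$ by adjacency to $z$.

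The potential $\sum_{X\in\Pi}\sqrt{|X|}$ is at most $n$. Splitting $a\le b/2$ nodes from a class of size $b$ raises it by $\sqrt a+\sqrt{b-a}-\sqrt b\ge\sqrt a/2$. Each step therefore raises it by at least $\sqrt{|F(z)|}/2>s/2$. So at most $2n/s$ nodes are marked, and the final partition $\Pi$ is $1$-visible.

Let $\Pi'$ be obtained from $\Pi$ by one refinement iteration. For each unordered pair of classes of $\Pi'$, possibly equal, choose an order $(X,Y)$. All nodes of $X$ have equally many neighbors in the $\Pi$-class containing $Y$. Thus their minority parts in that class either all consist of neighbors or all consist of non-neighbors. In the second case, complement the adjacency between $X$ and $Y$. Every edge $uv$ of the resulting graph has $v\in F(u)$ or $u\in F(v)$, so there are at most $ns^2$ edges.

Mark the at most $2n/s$ nodes whose degree now exceeds $s^3$. Obtain $Q$ from $\Pi'$ by making these nodes singletons and refining by adjacency to each of them in $G$. Then $Q$ is $2$-visible. In the flipped graph, each of these nodes is adjacent to all or none of every other class of $Q$. A further $Q$-flip isolates them. ∎

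**Lemma 6.** *Let $H$ have maximum degree at most $s^3$, and let $U$ be the union of its components with more than $s$ nodes. There are a set $Z$ with $|Z|\le2n/s$ and a partition of $U$ into cells of at most $s^4$ nodes, each $2s$-visible in $H^Z$.*

*Proof.* Choose and mark a maximal set of *centers* in $U$ at pairwise distances greater than $2s$. Their balls of radius $s$ are disjoint and have more than $s$ nodes each, so there are at most $n/s$ centers. The *level* of a node of $U$ is its distance to the set of centers. By maximality it is at most $2s$. By (F1), the set of nodes of level $i$ is $i$-visible.

Let $D(z)$ be the set of nodes reachable from $z$, including $z$, by paths whose level increases at every step. If $z$ is marked, induction shows that the part of $D(z)$ at level $i$ is $i$-visible. Thus $D(z)$ is $2s$-visible.

Process the nodes in order of decreasing level. At $z$, let $R$ be the part of $D(z)$ not yet assigned to a cell. If $|R|\ge s$ or $z$ is a center, mark $z$ and make $R$ a cell. Every node of $U$ lies in $D(z)$ for some center $z$, so the cells partition $U$. At most $n/s$ non-centers are marked. Each cell is a Boolean combination of sets $D(z)$ with $z$ marked, and is therefore $2s$-visible.

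After a node $z'$ has been processed, fewer than $s$ nodes of $D(z')$ are unassigned. The set $D(z)$ consists of $z$ and the sets $D(z')$ of its neighbors $z'$ on the next level. Hence $|R|\le1+s^3(s-1)\le s^4$. ∎

**Lemma 7.** *Suppose that all label classes of $G$ have at most $S\ge2$ nodes. Let $\lambda=\lceil\log n\rceil$ and $r\in[\lambda]$. There is a set $Z$ with $|Z|\le3(r/\lambda)\,n\log S$ such that $\mathcal P_{2^{\lambda-r}}(G^Z)$ refines $\mathcal P_\infty(G)$.*

*Proof.* We refine the label partition by binary splits. The smaller part of a split is called *light*, with ties broken arbitrarily. A *splitter* is a label class or an earlier light part. While $|\mathcal N(v)\cap X|$ is nonconstant on a current class for some splitter $X$, split that class into the nodes attaining the minimum and the rest. There are fewer than $n$ splits. The indicator of every current class is an integer combination of indicators of splitters. The final partition is therefore equitable and refines $\mathcal P_\infty(G)$. It suffices to make all light parts $2^{\lambda-r}$-visible.

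Assign an *owner* to each class. A label class or a new light part is its own owner, and the other part of a split inherits the owner of the class that was split. For the $i$th split, let $Y_i$ be its light part, $X_i$ its splitter, and $O_i$ the owner of the class being split. For a suitable set $A_i$ of integers,
$$Y_i=\Big(O_i\setminus\bigcup_{j<i,\ O_j=O_i}Y_j\Big)\cap\{v:|\mathcal N(v)\cap X_i|\in A_i\}.\tag{3}$$
Say that $i$ *depends on* $j<i$ if $Y_j=X_i$, or $Y_j=O_i$, or $O_j=O_i$.

Write the indices with $\lambda$ bits, in positions $0,\dots,\lambda-1$. Let $\ell(i,j)$ be the most significant position in which $i$ and $j$ differ. Define
$$w_\ell(i)=\sum\big\{|Y_j|:\ O_j=O_i,\ \lfloor j/2^\ell\rfloor=\lfloor i/2^\ell\rfloor\big\}.$$
Let $E_i$ consist of the positions $\ell(i,j)$ for the at most two $j$ with $Y_j\in\{X_i,O_i\}$, together with all positions $\ell$ such that $w_{\ell+1}(i)\ge2w_\ell(i)$. Then
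$$i\text{ depends on }j\quad\Longrightarrow\quad\ell(i,j)\in E_i\cup E_j.\tag{4}$$
Only the case $O_j=O_i$ needs an argument. There, for $\ell=\ell(i,j)$, we have $w_{\ell+1}(i)=w_{\ell+1}(j)=w_\ell(i)+w_\ell(j)$, so the smaller summand at least doubles.

The weight $w_\ell(i)$ is nondecreasing in $\ell$, starts at $|Y_i|$ and never exceeds $|O_i|$. Since $|Y_i|\le|O_i|/2$,
$$|E_i|\le2+\log\frac{|O_i|}{|Y_i|}\le3\log\frac{|O_i|}{|Y_i|}.$$
Let $Y_{i_1}\supset Y_{i_2}\supset\cdots$ be the light parts containing a given node. Then $O_{i_1}$ is its label class and $O_{i_{h+1}}=Y_{i_h}$. The logarithms telescope, and summing over nodes gives
$$\sum_i|Y_i|\,|E_i|\le3n\log S .$$

Let $J$ be the set of $r$ positions $\ell$ with the smallest values of $\sum_{i:\ell\in E_i}|Y_i|$. Let $Z$ be the union of the $Y_i$ with $E_i\cap J\ne\emptyset$. Then $|Z|\le3(r/\lambda)\,n\log S$.

As in Valiant's argument, let $\pi(i)<2^{\lambda-r}$ be the number obtained by deleting the bits of $i$ in the positions $J$. We show by induction on $i$ that $Y_i$ is $(\pi(i)+1)$-visible in $G^Z$. Subsets of $Z$ are $0$-visible, so assume $E_i\cap J=\emptyset$. If $i$ depends on $j$, then by (4) either $Y_j\subseteq Z$, or $\ell(i,j)\notin J$ and hence $\pi(j)<\pi(i)$. In both cases $Y_j$ is $\pi(i)$-visible. Label classes are $0$-visible, so (3) and (F1) complete the induction. ∎

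## C Missing proofs

### C.1 Proofs from Section 3

*Proof of Proposition 1.* Let $Q$ refine the labels by making the nodes of $Z$ singletons and recording adjacency to each of them. It is $1$-visible in $G^Z$. A $Q$-flip deletes all edges incident to $Z$, leaving components of at most $s$ nodes. By (F2)–(F4), $\mathcal P_{2s+1}(G^Z)$ refines the stable partition of $(G,Q)$, which consists of singletons. ∎

### C.2 Proofs from Section 4.1

*Proof of Theorem 1.* Let $\Gamma$ be the DAG of Lemma 4 for the parameters $n'=\lfloor n/54\rfloor$ and $k$. If $c$ is small enough, then $k\le c_2n'$ and $\log(n'/k)/\log n'\ge\delta/2$. The lemma then applies to any deletion of at most $c\delta n$ vertices.

**Construction.** Take a variable $x_v$ for each vertex $v$ of $\Gamma$, and variables $x_e,y_e$ for each edge $e=(u,v)$. Consider the following equations over $\mathbb F_2$:
$$A_e:\ x_u+x_e=0,\qquad B_e:\ x_u+x_e+y_e=0,\qquad N_v,\ N'_v:\ x_v+\sum_{e\text{ entering }v}y_e=0 .$$
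Here $N_v$ and $N'_v$ are two copies of the same equation.

For each variable $z$, create nodes $z^0,z^1$. For each equation, create one node for every satisfying assignment $\sigma$ of its variables, and join it to $z^{\sigma(z)}$ for each variable $z$ of that equation. Give every variable and every equation its own label. This is the labeled version of $G$. Its label classes have at most four nodes, and its degrees are at most $10$.

The *block* of $v$ consists of the nodes of $x_v,N_v,N'_v$ and of $x_e,y_e,A_e,B_e$ for all $e$ leaving $v$. The blocks partition the nodes. Each has at most $30$ nodes and $11$ label classes.

For the unlabeled version, number the label classes $1,\dots,q$. Add a path $p_0,\dots,p_q$ with a pendant leaf at each $p_j$. Join $p_j$ to all nodes of class $j$, for $j\ge1$, and erase the labels. We call the added nodes *auxiliary*. The graph has at most $52n'+2\le n$ nodes and maximum degree at most $11$.

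For either version, let $G_v$ be obtained by changing the right-hand side of $N'_v$ to $1$. We identify the nodes of $N'_v$ in $G$ and in $G_v$ by flipping the value of $x_v$, so the two graphs have the same node set.

**Discreteness.** In the unlabeled version, the leaves are exactly the nodes of degree one, because $\Gamma$ has no isolated vertices. Their neighbors are the $p_j$, of which only $p_0$ has degree two. Refinement therefore identifies $p_0,p_1,\dots$ in turn, then the leaves, and recovers the erased labels. For the same reason, any isomorphism between $G$ and $G_v$ preserves the erased labels. So it suffices here to consider the labeled version.

Call a variable *resolved* once its two nodes have different colors. If all but at most one variable of an equation are resolved, then the nodes of that equation get distinct colors, and its remaining variable is resolved next. In topological order, $N_v$ resolves $x_v$, $A_e$ resolves $x_e$, and $B_e$ resolves $y_e$. Hence $G$ and all $G_v$ are WL-discrete.

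An isomorphism from $G$ to $G_v$ would map $z^a$ to $z^{a+\tau(z)}$ for some assignment $\tau$. The images of the all-zero nodes of $N_v$ and $N'_v$ show that $\tau$ satisfies both $N_v$ and the modified $N'_v$. This is impossible, so $G\not\simeq G_v$.

**An untouched path.** Let $\kappa$ have cost at most $c\delta n$. Delete from $\Gamma$ every vertex whose block contains a node with $\kappa\ne0$. Let $v_0,\dots,v_k$ be any surviving directed path, let $e_i=(v_{i-1},v_i)$, and put $G'=G_{v_k}$. For $0\le t\le k$ define
$$U_t=\{x_{v_i}:i\ge t\}\cup\{x_e:e\text{ leaves }v_i,\ i\ge t\}\cup\{y_{e_i}:i>t\}.$$
These sets have three properties.

(a) They decrease with $t$, and all contain $x_{v_k}$.

(b) An equation that contains a variable $z\in U_{t+1}$ also contains a variable of $U_t$ other than $z$. Indeed, it is either $N_{v_i}$ or $N'_{v_i}$ with $i>t$, and so contains $x_{v_i}$ and $y_{e_i}$, or it is $A_e$ or $B_e$ with $e$ leaving such a $v_i$, and so contains $x_{v_i}$ and $x_e$.

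(c) The map $\kappa$ vanishes on the nodes of all variables in $U_0$ and of all equations containing such a variable. These nodes lie in the blocks of the path.

On the disjoint union of $G^\kappa$ and $G'^\kappa$, define an equivalence $\approx_t$ as follows. In each case the two nodes may lie in either graph.

- Nodes $z^a,z^b$ of the same variable are equivalent if $a=b$ or $z\in U_t$.
- Nodes of the same equation are equivalent if their assignments agree outside $U_t$.
- An auxiliary node is equivalent only to itself and its copy.

By (a), $\approx_{t+1}$ refines $\approx_t$, and every node is equivalent to its copy in the other graph.

We claim that, for $t\le k$, nodes equivalent under $\approx_t$ have the same color $C_t$. For $t=0$, equivalent nodes have the same original label. Either $\kappa$ vanishes on both by (c), or they are copies of the same node. So their initial colors agree.

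Let $t<k$ and take two nodes equivalent under $\approx_{t+1}$. Their colors $C_t$ agree by induction. It remains to give a bijection between their neighborhoods that respects $\approx_t$.

- For auxiliary nodes, match each neighbor with itself or its copy.
- For equation nodes $\sigma,\sigma'$, match $z^{\sigma(z)}$ with $z^{\sigma'(z)}$ for each variable $z$ of the equation.
- For variable nodes $z^a,z^b$, treat each equation containing $z$ separately. Given a neighbor $\sigma$ of the first node, set its value at $z$ to $b$. If the result violates the equation in the graph of the second node, also flip a fixed variable $z'\in U_t\setminus\{z\}$ of that equation. Such a correction is needed only if $a\ne b$ or the equation is $N'_{v_k}$. In the first case $z\in U_{t+1}$, and $z'$ exists by (b). In the second case the equation contains both $x_{v_k}$ and $y_{e_k}$, which lie in $U_t$. The resulting map is a translation of assignments supported on $U_t$, and hence a bijection of the required kind.

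In the last two cases, the auxiliary neighbors, if present, are matched with each other. This proves the claim.

At $t=k$, every node has the same color as its copy, which gives part 2. Moreover, $x_{v_k}^0$ and $x_{v_k}^1$ have the same color in $G^\kappa$. By Lemma 4 there are at least $n'/24\ge cn$ choices of the endpoint $v_k$, which gives part 1. ∎

### C.3 Proofs from Section 4.2

*Proof of Theorem 2.* Note that $\delta\ge1/\log n$. If $\delta>1/2$, or if $n$ is below an absolute constant, marking all nodes meets both bounds. Otherwise $k\ge\sqrt n$. Put
$$\lambda=\lceil\log n\rceil,\qquad r=\lceil\log(n/k)\rceil+2,\qquad s=\lceil1/\delta\rceil .$$
For large $n$ we have $r\le\lambda$, $r/\lambda\le4\delta$, $2^{\lambda-r}\le k/2$, $2\le s\le2/\delta$ and $2+2s\le k/2$. The bound for label classes of size at most $S$ is now Lemma 7.

For a general graph, Lemma 5 gives a set $Z_1$, a partition $Q$ and a $Q$-flip $H$ of degree at most $s^3$. Label $H$ by $Q$. Lemma 6 gives a set $Z_2$ and cells that partition the union $U$ of the large components of $H$. Let $H_U$ be $H[U]$ with its labels refined by the cells. Lemma 7, applied to $H_U$ with $S=s^4$, gives a set $Z_3$. The union $Z=Z_1\cup Z_2\cup Z_3$ satisfies
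$$|Z|\le6\delta n+48\,\delta n\log(2/\delta).$$

Suppose that $u$ and $v$ lie in the same class of $\mathcal P_k(G^Z)$. By (F2) and (F3), they have the same color after $2s+2^{\lambda-r}$ iterations on $H^{Z_2\cup Z_3}$. Since $U$ is $2s$-visible there, either both nodes lie in $U$ or neither does.

If neither does, (F4) puts them in the same class of $\mathcal P_\infty(H)$. If both do, recall that $U$ is a union of components. Then (F2) and Lemma 7 put them in the same class of $\mathcal P_\infty(H_U)$, and hence of $\mathcal P_\infty(H)$. Finally, by (F3), $\mathcal P_\infty(H)$ is the stable partition of $(G,Q)$, which refines $\mathcal P_\infty(G)$. ∎

### C.4 Proofs from Section 4.3

*Proof of Corollary 1.* The quantitative bounds combine Theorems 1 and 2. If $k\ge n^{1-o(1)}$, apply Theorem 2 at depth $\min(k,\lfloor n/2\rfloor)$, for which $\delta\to0$. Otherwise there is an $\varepsilon>0$ such that $k\le n^{1-\varepsilon}$ for infinitely many $n$. For all large such $n$, Theorem 1 gives $\mu(n,k)\ge c\varepsilon n$. ∎

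*Proof of Corollary 2.* Run color refinement, replacing colors by their lexicographic ranks after each iteration. On a WL-discrete graph this numbers the nodes canonically in polynomial time. Run the construction of Theorem 2 with all choices made according to this numbering, and give each marked node its number as the value of $\kappa$. Isomorphic inputs give isomorphic outputs, and every output is $k$-weakly individualized.

The original graph can be recovered from the output. By [20, Proposition 1], as stated in Section 2.2, every invariant binary function on $\mathcal G$ is therefore realized with $k+1$ layers. By equivariance, only invariant functions are realized. The VC dimension is thus $|\mathcal G/\!\simeq|$. ∎
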